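\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Loss}{\mathcal{L}}
\title{\bfseries Batch Bounties and the Limits of Warning Without Racing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}\noindent
A public safety warning helps defenders but can lead a rival artificial intelligence (AI) laboratory to accelerate. We ask how much accident risk any reporting institution can remove when defenders are reached only by publication and acceleration adds more risk than publication removes. The regulator may pay, fine, compel and mediate, but cannot observe research progress or contract with the rival. Suppose a hazard consists of $N$ findings whose private publication costs are bounded, independent and identically distributed, and independent of progress. As $N$ grows, a single bounty for publishing the whole batch has an equilibrium in which acceleration vanishes and safety approaches what a fully informed regulator could achieve. We determine the remaining loss, including its leading constant. It is of order $N^{-1/3}$ when progress has a positive continuous density and $\sqrt{\log N/N}$ when progress has two levels. In both cases no institution improves on the constant achieved by the bounty. If costs instead share an independent private component with a bounded density, the trade-off survives for every $N$: at low publication rates, the probability of acceleration is at least a fixed multiple of the square of that rate. The resulting safety bound is attained in the one-finding, public-reporting model of Ding (2026), whose risk-minimizing reward is therefore optimal among all these institutions.
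\end{abstract}

\section{Introduction}
A laboratory that tests a new model for dangerous capabilities may come away with a long list of findings. The April 2026 announcement that motivates \citet{ding}, for example, concerned a collection of software vulnerabilities. Each item on such a list must be validated and redacted before publication. Each also suggests to a competitor that the laboratory has pulled ahead.

Ding treats the list as one warning and finds a severe trade-off. A reporting subsidy draws out more warnings, but makes each of them more likely to provoke pursuit. In Ding's numerical example, the best subsidy gets 13 percent of hazards published, and 37.5 percent of those warnings accelerate the rival. Is this a weakness of subsidies, or would every institution face it? A regulator could interview the laboratory in confidence, offer menus of payments, order some findings published at random, and give the rival private advice. To answer the question we must optimize over all such schemes. The laboratory privately knows its progress and the cost of each finding, and the rival remains free to act on what it learns.

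Our first result is that the trade-off can almost disappear. Suppose there are many findings, with bounded costs that are independent and identically distributed (i.i.d.) and unrelated to progress. Offer a return slightly above expected cost for publishing all of them, and deter partial releases. The laboratory is then nearly indifferent about reporting, so a very small chance of pursuit is enough to keep the most advanced laboratories silent. That selection is in turn what keeps the rival from pursuing more often. When pursuit adds more risk than publication removes, the equilibrium approaches the best outcome available to a regulator who observes progress and dictates disclosure. Setting such a \emph{batch bounty} requires no knowledge of the distribution of progress or of the rival's payoffs.

Our main result, Theorem~\ref{th:main}, shows that a suitably chosen batch bounty is also optimal at the next order. We find the leading term of the smallest loss over all institutions, both for smoothly distributed progress and for Ding's two levels, and the bounty attains it. In the smooth case the loss falls only as the cube root of the number of findings. Pursuit is the only thing that laboratories of different progress value differently, so it is the only means of sorting them. Less pursuit means coarser sorting, and coarser sorting means that fewer hazards can be published without alarming the rival.

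Finally, Theorem~\ref{th:common} identifies when the original trade-off is unavoidable. If costs share an independent private component with a bounded density, every institution that produces warnings must produce pursuit, at a rate bounded below uniformly in the number of findings. Ding's one-finding model is such a case, and there a flat reward attains our safety bound exactly. What matters, therefore, is whether the regulator can predict the total cost of a report. In Ding's example, no institution lowers accident probability by more than about $.04$ percentage points when costs are common. With many independent costs, a batch bounty approaches $.45$.

\section{Related literature}
The first relevant strand concerns disclosure in front of a competitor. Proprietary costs sustain withholding in \citet{verrecchia} and \citet{wagenhofer}. \citet{ding} adds defensive mitigation and a shared accident, and observes that a mixing rival holds the composition of warnings at its own indifference point. We take the payoffs, the safety objective and that observation from Ding. That paper compares particular instruments for a single finding, whereas we optimize over institutions with any number of findings. \citet{abs} and \citet{fk} study how information about competitors affects risk in technology races.

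A second strand combines screening with information design. Our informed benchmark is a persuasion problem in the sense of \citet{kg}, and our constraints are the honesty and obedience conditions of \citet{myerson}. \citet{dworczak} and \citet{corrao} study mechanisms with transfers whose disclosures affect a third party. \citet{linliu} show how opposed preferences can rule out credible informative persuasion. Without transfers, \citet{wz} show that mediation can reproduce all obedient outcomes for all receiver preferences only if each type has evidence that no other type has. In our main model the evidence is the same at every level of progress. The benchmark is still approachable, because the regulator needs progress only to decide which hazards are published and has no wish to guide the rival with it.

A third strand concerns bundling. That averaging many private values makes them predictable is the idea of \citet{armstrong} and \citet{bb}; \citet{js} use it to link decisions. We follow \citet{fii}, who study a multiproduct seller with rich data, in judging a simple mechanism by its speed of convergence relative to the optimal one. Here progress does not average out. It must still be screened, using an action that a third party controls, and this is the source of the cube root. Our converse combines cyclical monotonicity \citep{rochet} with a change of measure in the manner of \citet{cr}.

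\section{Environment}
Laboratory $A$ privately observes whether it has found a hazard, $r\in\{0,1\}$, where $p=\Pr(r=1)\in(0,1)$. It also observes its progress, which we measure by the loss $K$ it suffers if Laboratory $B$ accelerates. Given $r=1$, $K$ has distribution $G$, whose support has endpoints $0<\underline K<\overline K<\infty$. Expectations are conditional on $r=1$, except that $\E_0$ conditions on $r=0$.

A hazard consists of $N$ verifiable findings. Let $S$ be the set published, with $S=\emptyset$ when $r=0$, and write
\[
w_j=\ind\{j\in S\},\qquad w=|S|/N,\qquad \omega=\ind\{S\ne\emptyset\}.
\]
After seeing $S$, $B$ keeps its planned pace ($a=0$) or pursues ($a=1$). The accident probability is $\pi_r^0+d_ra-\sigma w$, where $d_0\ge0$. We write $d=d_1$ and maintain $0<\sigma<d$, as in Ding's analysis of the optimal subsidy. Defenders are reached only through publication.

\paragraph{The competitor.} Given $r=1$, pursuit gives $B$ an incremental payoff $D(K)$, continuous and strictly increasing on $[\underline K,\overline K]$. Given $r=0$, it gives a bounded nondecreasing payoff $D_0(K)$. We maintain
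\begin{equation}
D(\underline K)<0<\bar D\equiv\E D,\qquad p\bar D+(1-p)\E_0D_0<0. \label{eq:domain}
\end{equation}
Thus $B$ would pursue after an unselected warning, but not on its prior.

\paragraph{The reporting laboratory.} Publishing finding $j$ costs $k_j/N$. The vector $k$ is private. Until Section~\ref{sec:scope}, the $k_j$ are i.i.d.\ draws from a distribution $F$ on $[0,C]$ with mean $\mu$ and standard deviation $v>0$, independent of $K$. Their average is $\bar k$. Dividing by $N$ holds the overall size of the hazard fixed. Laboratory $A$'s payoff is
\[
T-\frac1N\sum_jk_jw_j-Ka .
\]
The return $T$ is the sum of any transfer and $A$'s own benefit from mitigation, which is a known multiple of $w$. Ding's public-reporting model has $N=1$, uniform $F$ and two values of $K$.

\paragraph{Institutions.} An \emph{institution} is any procedure to which a regulator commits. It may exchange messages with $A$, verify $r$ confidentially, randomize, order or forbid publication, and send $B$ private signals. It may pay or fine $A$ as a function of messages, $S$, $a$ and the accident. It cannot observe $(k,K)$, fabricate findings, hide $S$ from $B$, or pay or compel $B$. Our bounds cover every Bayesian equilibrium in which each type best responds, with no participation or budget constraint. The equilibria we construct are perfect Bayesian and leave $A$ free to stay silent without a transfer.

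Let $W=\E w$ and $X=\E a$. The \emph{safety gain} of an equilibrium is
\[
V=\sigma W-dX .
\]
Relative to no reporting, accident probability falls by at most $pV$. It falls by exactly $pV$ if there is no pursuit when $r=0$, as in all our constructions. Let $V_N$ be the supremum of $V$ over institutions and their equilibria.

Three consequences of equilibrium suffice for all our bounds. Let $U(k,K)$ be the payoff of a type with $r=1$, and let $a(k,K)$, $w_j(k,K)$ and so on denote its expected outcomes. Any such type can imitate any other, so
\begin{equation}
U(k',K')\ge U(k,K)-\frac1N\sum_j(k_j'-k_j)w_j(k,K)-(K'-K)a(k,K). \label{eq:IC}
\end{equation}
In particular $y(K)\equiv\E[a\mid K]$ is nonincreasing. Let $n=\omega(1-a)$ indicate a warning that is not pursued. Then
\begin{align}
\E[Dn]&\le0, \label{eq:quiet}\\
\E[Da]&\ge\alpha\,\E[Dw]\qquad\text{for all }\alpha\in[0,1]. \label{eq:ignore}
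\end{align}
Inequality \eqref{eq:quiet} holds because $B$ could add pursuit whenever $n=1$. For \eqref{eq:ignore}, $B$ could ignore its signals and pursue with probability $\alpha w$, so $p\E[Da]+(1-p)\E_0[D_0a]\ge p\alpha\E[Dw]$. Imitation also makes pursuit nonincreasing in $K$ when $r=0$. Chebyshev's covariance inequality and \eqref{eq:domain} then give $\E_0[D_0a]\le\E_0D_0\,\E_0a\le0$.

\section{Optimal institutions}
Consider first a regulator who observes progress. It can publish hazards in increasing order of $K$ until the published pool leaves $B$ indifferent. The mass of this pool is the unique $W^*\in(0,1)$ with $\int_0^{W^*}D(G^{-1}(t))\,dt=0$. It exists and is unique because the integral is convex in its upper limit, starts at zero, turns negative and ends at $\bar D>0$. Let $K^*=G^{-1}(W^*)$, so that $D(K^*)>0$. Let $n^*(K)$ be the probability of belonging to the pool, which is one below $K^*$ and zero above it. Put $\lambda=\sigma/D(K^*)$ and $V^*=\sigma W^*$.

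\begin{lemma}[The informed benchmark]\label{lem:loss}
The largest safety gain of a regulator who observes $(k,K)$ is $V^*$. In any equilibrium the loss $\Loss=V^*-V$ is a sum of four nonnegative terms,
\begin{equation}
\Loss=\E\bigl[\,|\sigma-\lambda D|\,|n-n^*|\,\bigr]+\E[(d-\sigma\omega)a]+\sigma\E[\omega-w]+\lambda\E[-Dn]. \label{eq:loss}
\end{equation}
\end{lemma}
\begin{proof}
We have $V=\sigma\E n-\E[(d-\sigma\omega)a]-\sigma\E[\omega-w]$. Since $\E[Dn^*]=0$,
\[
V^*-\sigma\E n=\E[(\sigma-\lambda D)(n^*-n)]-\lambda\E[Dn].
\]
The factors $\sigma-\lambda D$ and $n^*-n$ never have opposite signs, which gives \eqref{eq:loss}. Nonnegativity uses only $\sigma<d$ and \eqref{eq:quiet}, and the latter also binds an informed regulator. That regulator attains $V^*$ by publishing everything with probability $n^*(K)$ and nothing otherwise. Then $B$ is willing to refrain after a warning, and by \eqref{eq:domain} strictly prefers to refrain after silence.
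\end{proof}

A \emph{batch bounty} $b$ sets $T=b$ if all $N$ findings are published and $T=0$ if none is, and deters partial publication by a fine. The transfer is $b$ less $A$'s own mitigation benefit, and is a fee if that benefit exceeds $b$. The regulator sends no signals. An equilibrium is \emph{active} if publication has positive probability.

\begin{theorem}[The least attainable loss]\label{th:main}
Maintain \eqref{eq:domain}, $0<\sigma<d$ and the assumptions on costs above, and let $N\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item Suppose $G$ has a positive continuous density $g$ on $[\underline K,\overline K]$ and $D$ is continuously differentiable with $D'>0$. With $\beta=g(K^*)D'(K^*)/D(K^*)$,
\[
V^*-V_N\sim\tfrac32\,(\sigma\beta)^{1/3}(dW^*v)^{2/3}\,N^{-1/3}.
\]
\item Suppose $K$ takes two values, $K_L<K_H$. Then
\[
V^*-V_N\sim\frac{dW^*v}{K_H-K_L}\sqrt{\frac{\log N}{N}} .
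\]
\end{enumerate}
In each case there are batch bounties with active equilibria whose loss is asymptotically equal to the displayed expression. If $F$ has a log-concave density, each of these bounties has a unique active equilibrium outcome.
\end{theorem}

Appendix~\ref{app:bounty} constructs the equilibria, and Appendix~\ref{app:converse} proves that no institution does better. As in Ding's model, a silent equilibrium may coexist with the active one.

To interpret part (a), suppose $B$ pursues a batch with probability $x$ and never pursues silence. Then $A$ publishes when
\[
K+\frac{\bar k-\mu}{x}\le\frac{b-\mu}{x}.
\]
This is a cutoff in progress, blurred by noise with standard deviation $\rho=v/(x\sqrt N)$. The blur admits some laboratories above $K^*$ and excludes some below it. To keep $B$ indifferent, the pool must shrink by about $\beta\rho^2/2$. The total loss is thus about $\sigma\beta\rho^2/2+dW^*x$, and minimizing over $x$ gives the stated constant. Two thirds of the minimized loss comes from pursuit and one third from withheld warnings. With two levels of progress, pursuit needs only to be frequent enough that nearly all low types publish while high types split, and it accounts for the whole leading term.

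The harder half of the theorem is that nothing else helps at this order. An institution could use selective publication to elicit individual costs, or assign a different pursuit probability to every report. The proof shifts the distribution of all $N$ costs upward by a statistically small amount. If pursuit is rare, incentive compatibility forces the progress cutoff to move a long way in response. A cutoff that responds strongly to a barely detectable shift must have a large variance, and \eqref{eq:loss} charges for that variance.

\subsection{What the bounty requires}
Attaining the best constant requires tuning $b$. Approaching $V^*$ requires much less.

\begin{proposition}[A bounty that ignores the race]\label{prop:free}
Let $b_N=\mu+\delta_N$, where $\delta_N\to0$ and $\sqrt N\delta_N\to\infty$. For every $G$ and $D$ satisfying the maintained assumptions, these batch bounties have, for large $N$, active equilibria with $X\to0$ and $W\to W^*$.
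\end{proposition}

The proof is in Appendix~\ref{app:bounty}. The rival's indifference locates $K^*$, so the regulator does not need to. The all-or-nothing form of the reward does matter.

\begin{proposition}[Paying per finding]\label{prop:piece}
Suppose $A$ may publish any subset and receives $T=b_Nw$. Along any sequence of equilibria in which the probability of pursuit is a nondecreasing function of $|S|$, $\limsup V<V^*$.
\end{proposition}
\begin{proof}
Suppose $V\to V^*$ along a subsequence. By \eqref{eq:loss}, $X\to0$ and $\E[\omega-w]\to0$, so $\E\omega\to W^*\in(0,1)$ and $\E[1-w+a\mid\omega=1]\to0$. Hence there are report sizes $m_N$, with $m_N/N\to1$, whose pursuit probability vanishes. A finding with $k_j>b_N$ is never published. Since nearly complete reports have probability bounded away from zero, the law of large numbers forces $F(b_N)\to1$, and so $\liminf b_N>\mu$. Publishing the first $m_N$ findings then gives a positive payoff with probability tending to one, whereas silence gives at most zero. Thus $\E\omega\to1$, a contradiction.
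\end{proof}

\section{Common costs and unequal evidence}\label{sec:scope}
Some costs do not average out. A laboratory may have a privately known overhead rate, or a private stake in the accident that lowers the net cost of every finding alike.

\begin{theorem}[When warnings require pursuit]\label{th:common}
Suppose $k_j=\xi+\iota_j$, where the variables are bounded, $\xi$, $(\iota_j)_j$ and $K$ are mutually independent, and $\xi$ has a density at most $\bar f$. Let $R=\bar f\,\Cov(D,K)/\bar D$. For every $N$, every institution and every equilibrium,
\begin{equation}
X\ge\alpha W-\alpha^2R/4\qquad\text{for all }\alpha\in[0,1]. \label{eq:frontier}
\end{equation}
Consequently $X\ge W^2/R$ whenever $W\le R/2$, and always $V\le\sigma^2R/(4d)$.

If progress has two levels, $k_j=\xi\sim U[0,C]$, and $b^*\equiv\sigma\E[DK]/(2d\bar D)\le C$, then the batch bounty $b^*$ attains $V=\sigma^2R/(4d)$.
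\end{theorem}
\begin{proof}
Extend $U$ to all real cost vectors by taking the supremum of the right side of \eqref{eq:IC} over actual types. Let $\Omega(s,K)=\E_kU(k+s\ind,K)$ and $\bar w(K)=\E[w\mid K]$. Along the direction $\ind=(1,\dots,1)$, $U$ is convex with slopes in $[-1,0]$, so its second derivative is a measure of mass at most one. Averaging over $\xi$ shows that $\Omega(\cdot,K)$ has an $\bar f$-Lipschitz derivative. Averaging \eqref{eq:IC} gives the first inequality below, which at $K'=K$ identifies the derivative at zero as $-\bar w(K)$. The Lipschitz bound then gives the second:
\[
\Omega(0,K)-s\bar w(K)-(K'-K)y(K)\ \le\ \Omega(s,K')\ \le\ \Omega(0,K')-s\bar w(K')+\bar fs^2/2 .
\]
Take $s=(\bar w(K')-\bar w(K))/\bar f$, and add the same inequality with $K$ and $K'$ exchanged. This standard co-coercivity argument yields
\begin{equation}
(K'-K)\,[y(K)-y(K')]\ge[\bar w(K)-\bar w(K')]^2/\bar f . \label{eq:coco}
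\end{equation}
For $K'>K$ and $\delta=\bar w(K)-\bar w(K')$, the function $y-\alpha\bar w$ therefore rises from $K$ to $K'$ by at most
\[
\alpha\delta-\frac{\delta^2}{\bar f(K'-K)}\le\frac{\alpha^2\bar f(K'-K)}4 .
\]
So $y-\alpha\bar w-\alpha^2\bar fK/4$ is nonincreasing and has nonpositive covariance with $D$. By \eqref{eq:ignore},
\[
0\le\E[D(y-\alpha\bar w)]\le\bar D(X-\alpha W)+\alpha^2\bar f\Cov(D,K)/4 ,
\]
which is \eqref{eq:frontier}. The two consequences follow from $\alpha=2W/R$ and $\alpha=\sigma/d$.

For the last claim, let $B$ pursue a batch with probability $x=\sigma/(2d)$ and never pursue silence. Since $\E[D(K-K_H)]>0$, we have $b^*>xK_H$, and each type publishes with probability $(b^*-xK)/C\in(0,1)$. Then $\E[D\omega]=0$, so $B$'s strategy is optimal by \eqref{eq:domain}. With $\bar f=1/C$ we get $W=xR$ and $V=xR(\sigma-dx)=\sigma^2R/(4d)$.
\end{proof}

For $N=1$, $b^*$ is the risk-minimizing return in \citet[Corollary~2]{ding}. In that model no combination of menus, lotteries, mandates and private advice improves on it. More generally, \eqref{eq:loss} shows that approaching $V^*$ requires $X\to0$ and $W\to W^*$, which \eqref{eq:frontier} rules out. A common component of this kind therefore keeps safety away from the benchmark however many findings there are.

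\subsection{When advanced laboratories hold more findings}
So far every hazard has generated the same findings. Convergence to a pursuit-free optimum does not depend on this. Let there be finitely many publicly distinguishable packages $m$, with mitigation $\sigma_m\in[0,\sigma]$. When $r=1$, $A$ may publish one package from a private feasible set, which can be arbitrarily correlated with $K$. Package $m$ costs $\mu_m+\xi_m$, where $\mu_m$ is known and $\E\max_m|\xi_m|\le\varepsilon$. For a fixed number of packages made up of i.i.d.\ findings, $\varepsilon=O(N^{-1/2})$. Let $V^\circ$ be the greatest expected mitigation that an informed regulator can obtain without pursuit.

\begin{proposition}[A menu of batch bounties]\label{prop:menu}
Suppose $D$ is affine, scaled so that $D(K)=K-K^0$, and $p\E[D^+]+(1-p)\E_0D_0\le0$. For each $\delta>0$ there is a menu of package bounties with an equilibrium in which expected mitigation is at least $V^\circ-2\varepsilon/\delta$ and $\E[|D|a]\le2(\delta\sigma+\varepsilon)$.
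\end{proposition}
\begin{proof}
Let $m=0$ denote silence, with $\sigma_0=\xi_0=x_0=0$. In an auxiliary zero-sum game, one player chooses a feasible randomized publication rule to maximize $\Pi=\E[\delta\sigma_m-\xi_m-x_mD]$. The other chooses pursuit probabilities $x_m\in[0,1]$, $m\ne0$, to minimize it. The rules form a convex weak-$*$ compact set, and $\Pi$ is affine and continuous in each argument, so a saddle point exists \citep{sion}.

Offer $b_m=\mu_m+\delta\sigma_m+K^0x_m$ for each package used with positive probability, and forbid the rest. Then $A$'s payoff from $m$ is the integrand of $\Pi$, so its rule is optimal after modification on a null set. Minimizing $\Pi$ maximizes $\E[x_mD]$, so $B$ responds optimally to each package and $\E[x_mD]\ge0$. The hypothesis makes restraint optimal after silence.

Any pursuit-free rule has nonpositive expected $D$ on each package, so the value of the game is at least $\delta V^\circ-\varepsilon$. The value is also at most $\delta\E\sigma_m+\varepsilon$, which gives the first bound. Since $A$ can stay silent, $x_mD\le\delta\sigma+|\xi_m|$ at its chosen package. Hence $\E[x_mD^-]\le\E[x_mD^+]\le\delta\sigma+\varepsilon$.
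\end{proof}

Fix $G$ with $\Pr(D=0)=0$ and take $\delta=\sqrt\varepsilon$. Then both the shortfall in mitigation and the probability of pursuit vanish with $\varepsilon$. With two levels of progress, $D$ can always be taken affine. We do not determine the optimal rate in this setting.

\subsection{A numerical illustration}
Use Ding's parameters: $p=.2$, $\Pr(K_H)=.7$, $K_L=1$, $K_H=3$, $D(K_L)=-6$, $D(K_H)=4$, $F=U[0,12]$, $\sigma=.03$ and $d=.04$. Then $W^*=.75$ and, with one finding, $R=.35$. Table~\ref{tab} shows that a batch of a hundred findings already captures about two thirds of the informed regulator's gain.

\begin{table}[htbp]\centering
\caption{Batch bounties as the number of findings rises}\label{tab}
\begin{tabular}{@{}lrrrr@{}}\toprule
&$N=1$&$N=100$&$N=1000$&Limit\\\midrule
Return $b$&2.475&6.63&6.29&6\\
Share of hazards published&13.1\%&67.5\%&72.8\%&75\%\\
Pursuit given a warning&37.5\%&18.8\%&8.6\%&0\%\\
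Fall in accident probability, percentage points&.039&.304&.387&.450\\\bottomrule
\end{tabular}

\smallskip
\parbox{.92\linewidth}{\small\textit{Notes.} The first column is the optimum over all institutions. The middle columns use a normal approximation to $\bar k$, with $b$ set so that 90 and 97 percent of low types publish. They are illustrative and are not exact optima.}
\end{table}

\section{Implications for evidence and interpretation}
First, a regulator should measure how well it can predict the total net cost of a report. Variation across findings is handled by batching, whereas unobserved variation across laboratories is not. Auditing overhead costs may thus reduce acceleration without revealing anything about capabilities.

Second, rare pursuit does not show that competition is irrelevant to disclosure. Under a large batch the rival almost never accelerates, yet the threat that it will decides which laboratories speak.

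Third, the benchmark has its own cost. A share $1-W^*$ of hazards goes unpublished, and these belong to the most advanced laboratories. Lemma~\ref{lem:loss} shows that better information about progress would not make it safer to publish them. Reaching those hazards calls for something outside our model, such as Ding's confidential channel to defenders or an agreement that binds the rival. Our objective also counts only accident risk, and leaves out publication costs and the cost of public funds.

\section{Conclusion}
Whether safety warnings must accelerate a rival depends on what is private about the cost of issuing them. With a common private component of bounded density, every institution must accept pursuit to obtain warnings. With many independent costs, a bounty for the complete batch nearly eliminates pursuit and approaches the informed regulator's outcome. For smooth or two-level progress, its remaining loss is asymptotically the least that any institution can achieve.

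\appendix
\section{Equilibria under a batch bounty}\label{app:bounty}
Suppose $B$ pursues a batch with probability $x$ and never pursues silence. Then $A$ optimally publishes when $\bar k+xK<b$, and may randomize at equality. If $\E\omega>0$ and $\E[D\omega]=0$, then $B$ is indifferent after a batch and, by \eqref{eq:domain}, refrains after silence. This is an equilibrium, with loss
\begin{equation}
\Loss=\sigma(W^*-W)+dxW. \label{eq:bl}
\end{equation}
We will use the following intermediate-value fact. If $c_1<c_2$ and $\E[D\ind\{J\le c_1\}]<0<\E[D\ind\{J\le c_2\}]$ for a random variable $J$, then some cutoff in $[c_1,c_2]$, with a suitable probability of publication at ties, gives $\E[D\omega]=0$. To see this, take the first cutoff above $c_1$ at which the expectation is nonnegative, and mix with its left limit. Throughout, $Z=\sqrt N(\bar k-\mu)/v$. It has mean zero, variance one and a fourth moment bounded in $N$.

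\begin{proof}[Proof of Theorem~\ref{th:main}: attainment and uniqueness]
\emph{Step 1. Smooth progress.} Let $l=(dW^*v/(\sigma\beta))^{1/3}$, $\rho=lN^{-1/6}$, $x=(v/l)N^{-1/3}$ and $b=\mu+xc$. Then $A$ publishes when $K\le c-\rho Z$. The function $Q(t)=\E[D\ind\{K\le t\}]$ is Lipschitz on $\mathbb R$, with $Q(K^*)=0$ and $Q'(K^*)>0$. By uniform integrability, for each fixed $\epsilon>0$,
\[
\rho^{-1}\E Q(K^*\pm\epsilon\rho-\rho Z)\to\pm\epsilon Q'(K^*).
\]
Hence there are cutoffs $c=K^*+o(\rho)$ with $\E[D\omega]=\E Q(c-\rho Z)=0$.

The function $\Psi=G-Q/D(K^*)$ is bounded. Its derivative on the support is $(1-D/D(K^*))g$, so
\[
\Psi(t)=W^*-\tfrac12\beta(t-K^*)^2+o\bigl((t-K^*)^2\bigr).
\]
Uniform integrability of $Z^2$ gives $W=\E\Psi(c-\rho Z)=W^*-\beta\rho^2/2+o(\rho^2)$. By \eqref{eq:bl}, $N^{1/3}\Loss\to\sigma\beta l^2/2+dW^*v/l$, which is the constant in (a).

\emph{Step 2. Two levels.} Put $q=\Pr(K=K_H)$, $\Delta=K_H-K_L$, $\epsilon_N=\sqrt{\log N/N}$ and
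\[
\kappa=\frac{(1-q)|D(K_L)|}{qD(K_H)}\in(0,1),\qquad\text{so that}\qquad K^*=K_H,\quad W^*=1-q+q\kappa .
\]
Fix $\gamma>1$, and set $x=\gamma v\epsilon_N/\Delta$ and $b=\mu+xK_H+cv/\sqrt N$. High types publish when $Z\le c$, and low types when $Z\le c+\gamma\sqrt{\log N}$. Let $z_H$ and $z_L$ be their publication probabilities. Bernstein's inequality gives $1-z_L\le N^{-\gamma^2/2+o(1)}=o(\epsilon_N)$, uniformly for bounded $c$. By the central limit theorem, $\E[D\omega]=qD(K_H)(z_H-\kappa z_L)$ changes sign on a fixed bounded range of $c$ for all large $N$. At a zero, $W=W^*z_L$, and \eqref{eq:bl} gives $\Loss=(\gamma+o(1))dW^*v\epsilon_N/\Delta$. Now let $\gamma$ decrease to one sufficiently slowly.

\emph{Step 3. Uniqueness.} If $F$ has a log-concave density, so does $\bar k$. Its distribution function $F_N$ is then log-concave \citep{prekopa} and strictly increasing on its support. In an active equilibrium let $x$ be the pursuit probability after a batch less that after silence. Type $K$ publishes with probability $z_x(K)=F_N(b-xK)$.

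If $x\le0$, then $z_x$ is nondecreasing and $\E[Dz_x]>0$. So $B$ pursues a batch surely, hence also silence, contrary to \eqref{eq:domain}. Thus $x>0$ and $\E[Dz_x]\ge0$. By \eqref{eq:domain} silence is not pursued, and $\E[Dz_x]=0$ if $x<1$.

Suppose $x<x'$ are both active equilibria, and let $\varrho=z_{x'}/z_x$ on $\{z_x>0\}$. Where $\varrho>0$, its logarithmic derivative is almost everywhere
\[
-x'(\log F_N)'(b-x'K)+x(\log F_N)'(b-xK).
\]
So $\varrho$ is nonincreasing, and strictly decreasing where $0<z_{x'}<1$. Under the measure $z_x\,dG$, $D$ has mean zero and is not constant. Therefore $\E[Dz_{x'}]=\E[D\varrho z_x]<0$ unless $\varrho$ is almost surely constant under that measure. In both (a) and (b), $\E[Dz_x]=0$ requires a positive mass of types with $0<z_x<1$, and these have $\varrho<1$. A constant value of $\varrho$ would thus lie in $(0,1)$. But then $0<z_{x'}<1$, where $\varrho$ is strictly decreasing. Hence $\E[Dz_{x'}]<0$, a contradiction.
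\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
With $x=\delta_N/c$, $A$ publishes when $J\le c$, where $J=K/(1-(\bar k-\mu)/\delta_N)$ if the denominator is positive and $J=\infty$ otherwise. Since $\sqrt N\delta_N\to\infty$, $J-K\to0$ in probability. Choose a continuity point $c_1>\underline K$ of $G$ with $D(c_1)<0$, and choose $c_2>\overline K$. For large $N$, the intermediate-value fact gives an active equilibrium with $c_N\in[c_1,c_2]$, so $x\to0$.

Any subsequence has a further subsequence on which $c_N$ converges to some $c$ and the publication probability of type $c$ converges. Publication probabilities tend to one below $c$ and to zero above it. The limit is a lower tail of $G$ with positive mass and zero mean of $D$, so its mass is $W^*$.
\end{proof}

\section{Bounds on all institutions}\label{app:converse}
\subsection{Shifting the distribution of costs}
For $0<\theta<1/C$, define $F_\theta(dk)=(1+\theta(k-\mu))F(dk)$. Its mean is $\mu+s$, where $s=\theta v^2$. The likelihood ratio of $N$ draws is $\Lambda=\prod_j(1+\theta(k_j-\mu))$. Fix an equilibrium, and let $u(K)$, $y(K)$, $z(K)$ and $e(K)$ be the averages over $k\sim F^N$ of $U$, $a$, $\omega$ and $\omega-w$. A tilde denotes the average of the same function over $F_\theta^N$, with strategies held fixed. By \eqref{eq:IC}, $u$ and $\tilde u$ have subgradients $-y$ and $-\tilde y$.

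\begin{lemma}\label{lem:shift}
There are functions $\zeta$ and $\tilde\zeta$ such that, for all $K,K'$ in the support of $G$,
\begin{align}
\tilde u(K')&\ge u(K)-s\zeta(K)-(K'-K)y(K),\label{eq:up}\\
u(K')&\ge\tilde u(K)+s\tilde\zeta(K)-(K'-K)\tilde y(K),\label{eq:down}
\end{align}
and, with $M=C^2/v^2$,
\begin{equation}
|\zeta-z|\le M(e+N^{-1/2}),\qquad|\tilde\zeta-\tilde z|\le M(\tilde e+N^{-1/2}).\label{eq:approx}
\end{equation}
In particular $s\tilde\zeta\le u-\tilde u\le s\zeta$.
\end{lemma}
\begin{proof}
Independently for each $j$, draw $k_j\sim F$. With probability $\theta(\mu-k_j)^+$, replace it by a fresh draw from the distribution proportional to $(k-\mu)^+F(dk)$. Call the result $k_j'$. Since $\E(\mu-k_j)^+=\E(k_j-\mu)^+$, we have $k_j'\sim F_\theta$, and clearly $0\le k_j'-k_j\le C$. The probability of replacement is at most $\theta C$ given $k_j$, and also given $k_j'$. Hence
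\[
\E[k_j'-k_j\mid k]=s\phi(k_j),\qquad\E[k_j'-k_j\mid k']=s\tilde\phi(k_j'),
\]
where $\phi(k_j)$ and $\tilde\phi(k_j')$ take values in $[0,M]$ and have mean one. Define
\[
\zeta(K)=\E\Bigl[\frac1N\sum_j\phi(k_j)w_j(k,K)\Bigr],\qquad
\tilde\zeta(K)=\E\Bigl[\frac1N\sum_j\tilde\phi(k'_j)w_j(k',K)\Bigr].
\]
Averaging \eqref{eq:IC} over this coupling, once in each direction, gives \eqref{eq:up} and \eqref{eq:down}. Because $w_j\le\omega$, replacing every $w_j$ by $\omega$ changes $\zeta$ by at most $Me$. The average $N^{-1}\sum_j\phi(k_j)$ has standard deviation at most $MN^{-1/2}$, so replacing it by one changes the result by at most that amount and leaves $z$. The same argument applies to $\tilde\zeta$. The last claim is the case $K'=K$.
\end{proof}

We also record a consequence of \eqref{eq:loss}. When $K<K^*$ we have $n^*=1$, $1-n\ge a$ and $\lambda D<\sigma$. The first two integrands in \eqref{eq:loss} therefore satisfy
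\begin{equation}
|\sigma-\lambda D|\,|n-n^*|+(d-\sigma\omega)a\ \ge\ (d-\lambda D)a\qquad(K<K^*),\label{eq:low}
\end{equation}
and the coefficient $d-\lambda D$ is positive.

\subsection{Smooth progress}
\begin{proof}[Proof of Theorem~\ref{th:main}(a): the lower bound]
Let $h=N^{-1/6}$. It suffices to consider a sequence of equilibria along which $\Loss/h^2$ has a finite limit. Fix $\gamma>0$, and fix $\eta>0$ with $[K^*-3\eta,K^*+3\eta]\subset(\underline K,\overline K)$. Constants below may depend on $\gamma$ and $\eta$. Take $\theta=\gamma/(v\sqrt N)$, so that $s=\gamma vh^3$. Then
\[
\E(\Lambda-1)^2=(1+\gamma^2/N)^N-1\le\chi^2\equiv\exp(\gamma^2)-1,
\]
and $\E\Lambda^4=(1+O(1/N))^N$ is bounded. By H\"older's inequality, uniformly bounded nonnegative functions $f_N$ of $k$ satisfy
\begin{equation}
\E f_N=O(h^2)\quad\Longrightarrow\quad\E[\Lambda f_N]=O(h^{3/2}).\label{eq:holder}
\end{equation}

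\emph{Step 1. A window around the cutoff.} The density $g$ is bounded below, and $|\sigma-\lambda D|$ is bounded below away from $K^*$. Since $n\le\omega\le n+a$, \eqref{eq:loss} implies that each of
\begin{equation}
\int_{\underline K}^{\overline K}y,\qquad\int_{\underline K}^{\overline K}e,\qquad\int_{\underline K}^{K^*-\eta/2}(1-z),\qquad\int_{K^*+\eta}^{\overline K}z\label{eq:small}
\end{equation}
is $O(h^2)$. Choose $K_1\in[K^*-2\eta,K^*-\eta]$ with $1-z(K_1)+e(K_1)=O(h^2)$, and $K_2\in[K^*+\eta,K^*+2\eta]$ with $z(K_2)=O(h^2)$. Applying \eqref{eq:holder} to $1-w(\cdot,K_1)$ gives $\tilde z(K_1)\to1$ and $\tilde e(K_1)\to0$. So $\tilde\zeta(K_1)\to1$ by \eqref{eq:approx}. Also $\zeta(K_2)\to0$, because $e\le z$. By Lemma~\ref{lem:shift},
\begin{equation}
\int_{K_1}^{K_2}(y-\tilde y)=(u-\tilde u)(K_1)-(u-\tilde u)(K_2)\ge s(1-o(1)).\label{eq:gap}
\end{equation}

\emph{Step 2. Rare pursuit makes the cutoff sensitive to costs.} Fix $\tau>0$ and let $t=\tau h$. Add \eqref{eq:up} for the pair $(K+t,K)$ to \eqref{eq:down} for the pair $(K,K+t)$. This gives
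\[
s[\zeta(K+t)-\tilde\zeta(K)]\ge t[y(K+t)-\tilde y(K)].
\]
Integrate over $K\in[K_1,K_2]$. By \eqref{eq:approx} and \eqref{eq:small}, $\int_{K_1}^{K_1+t}\zeta=t+O(h^2)$ and $\int_{K_2}^{K_2+t}\zeta=O(h^2)$. The left side therefore integrates to
\[
s\Bigl[\int_{K_1}^{K_2}(\zeta-\tilde\zeta)-t+O(h^2)\Bigr].
\]
Since $y$ is nonnegative and nonincreasing, \eqref{eq:gap} shows that the right side integrates to at least $t[s(1-o(1))-ty(K_1)]$. Hence
\begin{equation}
\int_{K_1}^{K_2}(\zeta-\tilde\zeta)\ge2t-\frac{t^2y(K_1)}{s}-o(h).\label{eq:sens}
\end{equation}

\emph{Step 3. A sensitive cutoff is noisy.} Define the displacement of the cutoff at cost vector $k$ by
\[
\ell(k)=\int_{K_1}^{K_2}[n(k,K)-n^*(K)]\,dK,\qquad\|\ell\|^2=\E\ell^2 .
\]
From $n\le\omega\le n+a$, \eqref{eq:small} and the Cauchy--Schwarz inequality,
\[
\int_{K_1}^{K_2}(z-\tilde z)\le\E[(1-\Lambda)\ell]+O(h^2)\le\chi\|\ell\|+O(h^2).
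\]
Applying \eqref{eq:holder} to $\int_{K_1}^{K_2}(\omega-w)(\cdot,K)\,dK$ gives $\int_{K_1}^{K_2}\tilde e=O(h^{3/2})$. By \eqref{eq:approx} we may thus replace $\zeta-\tilde\zeta$ by $z-\tilde z$ in \eqref{eq:sens}, at a cost of $o(h)$. Dividing by $h$,
\begin{equation}
\chi\frac{\|\ell\|}{h}\ge2\tau-\frac{\tau^2}{\gamma v}\,\frac{y(K_1)}{h^2}-o(1).\label{eq:key}
\end{equation}

\emph{Step 4. Both noise and pursuit are costly.} On $[K^*-2\eta,K^*+2\eta]$ we have $|\sigma-\lambda D|g\ge\sigma\beta_\eta|K-K^*|$, where $\beta_\eta>0$ and $\beta_\eta\to\beta$ as $\eta\to0$. A function $f:[0,\infty)\to[0,1]$ with integral $I$ satisfies $\int tf(t)\,dt\ge I^2/2$. Apply this to $|n-n^*|$ on each side of $K^*$. Since $\ell$ is the difference of the two integrals,
\[
\int_{K_1}^{K_2}|K-K^*|\,|n(k,K)-n^*(K)|\,dK\ge\ell(k)^2/2 .
\]
Below $K_1$, use \eqref{eq:low}, together with $y\ge y(K_1)$ and $\E[D\ind\{K<K_1\}]\le0$. Adding the contributions of the two disjoint regions to \eqref{eq:loss} gives
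\begin{equation}
\Loss\ge\tfrac12\sigma\beta_\eta\|\ell\|^2+d\,G(K^*-2\eta)\,y(K_1).\label{eq:two}
\end{equation}

\emph{Step 5. The constant.} By \eqref{eq:two}, $\|\ell\|/h$ and $y(K_1)/h^2$ are bounded. Pass to a subsequence on which they converge to $l$ and $Y$. These limits do not depend on $\tau$, so \eqref{eq:key} gives $\chi l\ge2\tau-\tau^2Y/(\gamma v)$ for every $\tau>0$. This forces $Y>0$, and $\tau=\gamma v/Y$ gives $lY\ge\gamma v/\chi$. By \eqref{eq:two},
\[
\lim\frac{\Loss}{h^2}\ge\min_{l>0}\Bigl\{\frac{\sigma\beta_\eta l^2}{2}+\frac{d\,G(K^*-2\eta)\gamma v}{\chi l}\Bigr\}
=\frac32(\sigma\beta_\eta)^{1/3}\Bigl(d\,G(K^*-2\eta)\,v\,\frac\gamma\chi\Bigr)^{2/3}.
\]
Finally let $\eta\to0$ and $\gamma\to0$. Then $G(K^*-2\eta)\to W^*$ and $\gamma/\chi\to1$.
\end{proof}

\subsection{Two levels of progress}
\begin{proof}[Proof of Theorem~\ref{th:main}(b): the lower bound]
Use the notation $q,\Delta,\kappa,\epsilon_N$ of Appendix~\ref{app:bounty}, with subscripts $L$ and $H$ for the two types. It suffices to consider equilibria with $\Loss=O(\epsilon_N)$. By \eqref{eq:loss}, the quantities $1-z_L$, $y_L$, $y_H$, $e_L$, $e_H$ and $\E[Dn]$ are all $O(\epsilon_N)$. Hence $z_H\to\kappa$.

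Fix $\gamma\in(0,1)$ and take $\theta=\gamma\epsilon_N/v$, so that $s=\gamma v\epsilon_N$. By \eqref{eq:approx}, $\zeta_H\to\kappa$. Under $F_\theta$, the variable $\log(1+\theta(k_j-\mu))$ has mean $\theta^2v^2/2+O(\theta^3)$ and variance $O(\theta^2)$. So $\log\Lambda/\log N\to\gamma^2/2$ in probability under $F_\theta^N$. Choose $c\in(\gamma^2/2,1/2)$ and let $f=1-w(\cdot,K_L)$, whose mean under $F^N$ is $O(\epsilon_N)$. Then
\[
1-\tilde z_L+\tilde e_L=\E[\Lambda f]\le N^c\,\E f+F_\theta^N(\Lambda>N^c)\to0 ,
\]
and \eqref{eq:approx} gives $\tilde\zeta_L\to1$.

Now add the three incentive constraints
\[
\tilde u_L\ge u_H-s\zeta_H+\Delta y_H,\qquad u_H\ge u_L-\Delta y_L,\qquad u_L\ge\tilde u_L+s\tilde\zeta_L .
\]
They give $\Delta(y_L-y_H)\ge s(1-\kappa-o(1))$. At $\alpha=0$, \eqref{eq:ignore} says that $y_H\ge\kappa y_L$. Together these imply $y_L\ge(1-o(1))s/\Delta$. Apply \eqref{eq:low} to low types and the second term of \eqref{eq:loss} to high types. Since $(1-q)\lambda|D(K_L)|=\sigma q\kappa$,
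\[
\Loss\ge(1-q)(d-\lambda D(K_L))\,y_L+q(d-\sigma)\kappa\,y_L=dW^*y_L\ge(\gamma-o(1))\frac{dW^*v}{\Delta}\,\epsilon_N .
\]
Letting $\gamma\to1$ completes the proof.
\end{proof}

\end{document}
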